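# Analyst privacy with optimal error for adaptive statistical queries

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study differentially private query release when each query must also be hidden from the coalition of all other analysts. For $T$ adaptively chosen linear queries on $n$ records from a universe $\mathcal X$, we give an online mechanism with error $\sqrt{\log|\mathcal X|}\,\mathrm{polylog}(T/\delta)/(\epsilon\sqrt n)$. The rate $n^{-1/2}$ is optimal even without analyst privacy. The best previous online bound, due to Hsu, Roth and Ullman, was $\tilde O(n^{-2/5})$ and required the queries to be fixed in advance. Our result resolves their open problem for online linear queries. For arbitrary queries of sensitivity $1/n$, the best previous bound was $\tilde O(n^{-1/10})$. We obtain the optimal $\tilde O(n^{-1/2})$ when such queries are submitted together, and $\tilde O(n^{-1/4})$ when a fixed sequence arrives online. We do not know whether this last rate is tight.

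## 1 Introduction

A linear, or statistical, query asks for the average of a bounded function over a dataset. Many learning algorithms need no other access to their data [Kea98]. Private multiplicative weights answers a very long, adaptively chosen sequence of such queries with error $\tilde O(n^{-1/2})$ [HR10], and no differentially private mechanism has a better exponent [DN03]. It does so by training an online learner on the queries it receives. Each answer therefore depends on what other analysts have asked.

**Analyst privacy.** Queries can themselves be sensitive, since they reveal which model or hypothesis an analyst is studying. Dwork, Naor and Vadhan [DNV12] showed that some dependence on other queries is unavoidable: a stateless private mechanism can answer only about $n^2$ queries. Hsu, Roth and Ullman [HRU13] therefore required that each query be differentially private with respect to the joint view of all other analysts. They achieved error $\tilde O(n^{-1/2})$ for linear queries submitted together. Their online mechanism has error $\tilde O(n^{-2/5})$ and is accurate only for a sequence fixed in advance. They asked whether this loss is necessary [HRU13, Section 1.1].

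> **Question.** Can an online mechanism protect both the records and the queries while answering linear queries with error $\tilde O(n^{-1/2})$?

We show that it can, even for adaptive queries. Below, $\beta$ is the failure probability, and $\tilde O$ hides powers of $\log(T/(\beta\delta))$.

> **Theorem 1.** There is an online mechanism that is $(\epsilon,\delta)$-private for both data and queries and answers $T$ adaptively chosen linear queries with error
> $$\tilde O\left(\frac{\sqrt{\log|\mathcal X|}}{\epsilon\sqrt n}\right).$$

The mechanism uses $|\mathcal X|\,\mathrm{polylog}\,T+O(n)$ arithmetic operations per query.

| Queries | Arrival | [HRU13] | This paper |
|---|---|---|---|
| Linear | Together | $n^{-1/2}$ | $n^{-1/2}$ |
| Linear | Online, fixed in advance | $n^{-2/5}$ | $n^{-1/2}$ |
| Linear | Online, adaptive | No guarantee | $n^{-1/2}$ |
| Low-sensitivity | Together | $n^{-1/10}$ | $n^{-1/2}$ |
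| Low-sensitivity | Online, fixed in advance | $n^{-1/10}$ | $n^{-1/4}$ |

*Table 1: Error under data and query privacy, for fixed $\epsilon$ and up to logarithmic factors. Data privacy alone forces error $\Omega(n^{-1/2})$ in every row.*

**Non-linear queries.** Extending analyst privacy beyond linear queries was posed as a problem in [DNV12]. The bound of [HRU13] for general low-sensitivity queries is $\tilde O(n^{-1/10})$.

> **Question.** Does query privacy force a polynomial loss in accuracy for non-linear queries?

The answer is no when the queries are submitted together. Online, we narrow the gap but do not close it.

> **Theorem 2.** There is a mechanism that is $(\epsilon,\delta)$-private for both data and queries and answers any batch of $T$ low-sensitivity queries with error $\tilde O\big(\sqrt{\log|\mathcal X|}/(\epsilon^{3/2}\sqrt n)\big)$.

> **Theorem 3.** There is an online mechanism that is $(\epsilon,\delta)$-private for both data and queries and answers any fixed sequence of $T$ low-sensitivity queries with error $\tilde O\big((\log|\mathcal X|)^{3/4}/(\epsilon^{3/2}n^{1/4})\big)$.

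### 1.1 Problem setting and preliminaries

**Setting.** Let $\mathcal X$ be finite with $|\mathcal X|\ge2$. Two databases in $\mathcal X^n$ are *neighbours* if they differ in one record. A *low-sensitivity query* is a function $q:\mathcal X^n\to[0,1]$ whose values on neighbours differ by at most $1/n$. A *linear query* is given by $q:\mathcal X\to[0,1]$, and $q(D)$ is its average over the records of $D$. For a distribution $\pi$, write $\pi(q)=\sum_x\pi(x)q(x)$.

**Definition 1 (Online query game).** In each round $t=1,\dots,T$:

1. The analysts choose $q_t$ using the earlier answers.
2. The mechanism returns an answer $a_t$.

The mechanism has *error* $E$ if, for every database and every strategy of the analysts, $\max_t|a_t-q_t(D)|\le E$ with probability at least $1-\beta$. For a fixed sequence, the strategy ignores the answers. For a batch, the mechanism also sees all queries before answering.

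Two laws are *$(\epsilon,\delta)$-close* if each gives every event at most $e^\epsilon$ times its probability under the other, plus $\delta$.

**Definition 2 (Data privacy).** For every strategy, the laws of $(a_1,\dots,a_T)$ on any two neighbouring databases are $(\epsilon,\delta)$-close.

**Definition 3 (Query privacy).** Fix any database and any round $i$. In round $i$ the analysts propose two queries $q_i,q_i'$. One of them is submitted, and its answer is withheld. For every strategy, the two resulting laws of $(a_t)_{t\ne i}$ are $(\epsilon,\delta)$-close.

This is the one-query-to-many-analyst privacy of [HRU13], with every query owned by a different analyst. It is extended to adaptive strategies as in [KMM+23]. Rounds are public, so an omitted query is represented by the zero query. In all three definitions it suffices to consider deterministic strategies.

**Notation.** Let $0<\epsilon\le1$ and $0<\beta,\delta<1/2$. By padding, assume $T=2^L$ with $L\ge2$. Set
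$$\Lambda=\left\lceil20\ln\frac{4T}{\beta\delta}\right\rceil,\qquad \lambda=1+\ln|\mathcal X|,\qquad \kappa=\frac\epsilon\Lambda .$$
Then $\Lambda\ge\max\{L+1,80\}$. Each union bound below involves at most $100T^2\Lambda$ events of probability at most $e^{-\Lambda}$. Their total probability is at most $\beta\delta/2$.

Each mechanism has a scale $\alpha$, and we put $\sigma=\alpha/\Lambda$. A *coin with log-odds $u$* shows 1 with probability $e^u/(1+e^u)$. We use two operations.

- $\mathsf{Test}(x,y,R)$ flips a coin with log-odds $(|x-y|-R)/\sigma$ and raises an *alarm* if it shows 1.
- $\mathsf{Release}(x)$ returns $x+\xi$ with fresh noise $\xi\sim\mathcal N(0,\sigma^2)$.

A run is *typical* if every noise satisfies $|\xi|\le\alpha/2$, every coin with log-odds at least $\Lambda$ shows 1, and every coin with log-odds at most $-\Lambda$ shows 0. Each individual requirement fails with probability at most $e^{-\Lambda}$. In a typical run,
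$$\text{alarm}\ \Rightarrow\ |x-y|>R-\alpha,\qquad \text{no alarm}\ \Rightarrow\ |x-y|<R+\alpha. \tag{1}$$

**Privacy accounting.** Let $P,P'$ generate a transcript in a bounded number of steps. The earlier outcomes determine the type of the next step and a number $d\ge0$, its *gap*. There are four types.

- *Neutral:* the two conditional laws agree, and $d=0$.
- *Coin:* the two log-odds differ by at most $d$.
- *Gaussian:* both variances are $\sigma^2$, and the means differ by at most $d\sigma$.
- *Discrete:* the two log-probabilities of every outcome differ by at most $d$.

A step is *charged* $d^2$, except that a coin showing 0 is charged nothing. A transcript is *cheap* if, before every step, the total charge so far plus that step's $d^2$ is at most $\kappa^2$.

**Lemma 1.** *If $P(\text{cheap})\ge1-\delta/2$, then $P(F)\le e^\epsilon P'(F)+\delta$ for every event $F$.*

The proof is in Section 5. All our applications are symmetric in $P$ and $P'$.

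For query privacy we use a *doubled transcript*. In a neutral step, we draw the random outcomes belonging to $q_i$ and to $q_i'$ independently and record both. The law $P$ continues from the first and $P'$ from the second. Erasing the unused outcomes leaves an ordinary run, and the analysts' view is the same function of the transcript under both laws.

### 1.2 Technical ideas

**Feeding the noise back.** The online mechanism of [HRU13] answers from a hypothesis that is safe to publish. We keep the hypothesis hidden and release only noisy predictions. After each release, the learner takes a small gradient step towards the value that was released.

Consider two runs that differ in one query and produce the same later transcript. Both are pulled towards the same values. Any query that exposes a difference between their states therefore also reduces that difference. As a result, the sum of squared differences between their released predictions is bounded by the step size times $\alpha^2$, up to logarithmic factors.

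**Correcting the drift.** The fed-back noise makes the learner drift. Ignoring logarithmic factors, a learner with step size $\eta$ can give $1/(\eta\alpha)^2$ answers while needing $1/(\eta\alpha^2)$ corrections. For large $T$, the database cannot supply this many. We let another learner, with step size about $\sqrt\eta$, supply them instead. After $O(\log\log T)$ levels, about $\alpha^{-2}$ corrections remain. The database can supply these privately when $\alpha\approx n^{-1/2}$.

**Choosing the geometry.** The contraction argument needs a Euclidean norm, whereas a logarithmic dependence on $|\mathcal X|$ calls for multiplicative weights. We use multiplicative weights only to choose the inner product in which the gradient steps are taken. Both kinds of update are damped over dyadic time scales. The damping bounds the sum of squared displacements over all scales (Lemmas 4 and 5). This provides a comparator of small norm, and it limits the effect that one query has through the inner product.

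### 1.3 Related work

The mechanism of [DNV12] hides all other queries from a single analyst, with error $\tilde O(n^{-1/4})$. Cohen et al. [CDK+26] recently proved a matching lower bound for online mechanisms under that notion. It does not protect against collusion and is incomparable with Definition 3. Without analyst privacy, online learning is the basis of the mechanisms in [RR10, HR10], and boosting handles batches of low-sensitivity queries in [DRV10].

Lemma 1 is a version of target charging [CL23] with gaps that depend on the transcript. The contraction behind Lemma 3 is related to energy bounds for the least-mean-squares filter [HSK96]. Correlated Gaussian noise on adaptive streams is studied in [DMR+22], where the correlations are fixed in advance. Ours depend on the private queries. Our damping applies at every dyadic scale the partial step used by Lookahead [ZLHB19], and Lemma 5 is related to wavelet bounds for dynamic regret [ZCP23].

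Theorem 2 combines boosting for queries [DRV10], reweighting in the manner of [Cla95], and the exponential mechanism [MT07]. Theorem 3 resamples at privately chosen times, as do the learners of [AFKT23, BF26]. It draws private candidates from batches of earlier mistakes, a technique also used for jointly private prediction in [San26].

## 2 Mechanism for adaptive linear queries

### 2.1 The learner

A *block* of level $\ell\in\{0,\dots,L\}$ is an interval $\{k2^\ell+1,\dots,(k+1)2^\ell\}\subseteq[T]$. Write $\ell(B)$ for the level of $B$. A *left block* $B$ is the left half of another block, and $\bar B$ is the corresponding right half. Let
$$\mathcal P(t)=\{\text{left blocks }B: t\in\bar B\}.$$
This set has at most $L$ blocks, and they partition $\{1,\dots,t-1\}$. For a sequence $(v_t)$, write $v_B=\sum_{t\in B}v_t$.

A learner has a step size $\eta$. In round $t$ it receives $q_t$ and computes a prediction $p_t$. The round is then of one of three kinds.

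- *Idle:* the learner receives nothing, and $s_t=r_t=0$.
- *Answering:* it receives a value $z_t$, and $s_t=0$.
- *Corrected:* it receives a value $z_t$ and a sign $s_t\in\{-1,1\}$.

In the last two cases the round is *active*, and
$$r_t=z_t-p_t+\alpha s_t.$$

**The inner product.** Define functions on $\mathcal X$ by
$$g_t=\frac{\eta\alpha}{4\Lambda^2}s_tq_t,\qquad f_B=\left(1+\frac1\Lambda\right)^{-\ell(B)-1}g_B,\qquad \theta_t=\sum_{B\in\mathcal P(t)}f_B .$$
Let $\pi_t$ be the distribution proportional to $e^{\theta_t}$, so that $\pi_1$ is uniform. For a block $B$ starting at round $t$, define the distributions
$$\pi_B^-=\pi_t,\qquad \pi_B^+\propto e^{\theta_t+f_B},\qquad \mu_B=\tfrac12(\pi_B^-+\pi_B^+).$$
A *vector* $w$ consists of one function $w[B]:\mathcal X\to\mathbb R$ for each left block. We use the inner product
$$\langle w,w'\rangle=\sum_{B\text{ left}}\ \sum_{x}\mu_B(x)\,w[B](x)\,w'[B](x).$$

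**The prediction.** Let $\phi_t[B]=q_t$ for $B\in\mathcal P(t)$, and let $\phi_t[B]=0$ otherwise. Then $\|\phi_t\|^2\le L$. With $c_B=1-\ell(B)/L$, set
$$v_t=\eta r_t\phi_t,\qquad W_t=\sum_{B\in\mathcal P(t)}c_Bv_B,\qquad p_t=\pi_1(q_t)+\langle W_t,\phi_t\rangle .$$
The prediction uses $\mu_B$ only for $B\in\mathcal P(t)$, and these distributions are determined by earlier rounds. To compute it, the learner stores $\mu_B$, $g_B$ and $\sum_{\tau\in B}r_\tau q_\tau$ for those blocks.

Define the *energy* after round $t$ as $\mathcal E_t=\sum_B\|v_{B\cap[t]}\|^2$, summing over all blocks. The next two lemmas are deterministic and assume $\alpha\le1$ and $\eta\le1/(12\Lambda)$. They are proved in Section 6.

On active rounds write $\xi_\tau=z_\tau-p_\tau$. Put $b_\tau=\pi_\tau(q_\tau)-p_\tau$ on answering rounds and $b_\tau=\pi_\tau(q_\tau)-q_\tau(D)$ on corrected rounds.

**Lemma 2 (Few corrections).** *Suppose the first $t$ rounds include $A$ answering rounds and $M$ corrected rounds, and that on these rounds:*

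1. *$|\xi_\tau|\le\alpha/2$;*
2. *$|p_\tau-q_\tau(D)|\le1$ when answering, and $s_\tau(q_\tau(D)-p_\tau)\ge\alpha$ when corrected;*
3. *$-\eta\sum\xi_\tau b_\tau\le\Lambda+\frac12\eta^2\sigma^2\sum b_\tau^2$;*
4. *$A\le\Lambda\lambda/(\eta\alpha)^2$.*

*Then $M\le56\Lambda^2\lambda/(\eta\alpha^2)$ and $\mathcal E_t\le56\Lambda^3\lambda$.*

**Lemma 3 (Stability).** *Consider two runs of a learner with the same queries, kinds of round, values and signs outside round $i$. Mark the second run by primes, and put $\Delta_\tau=p_\tau-p_\tau'$. Let $t>i$. If $|r_i|,|r_i'|\le2\alpha$ and $\mathcal E_{t-1}\le56\Lambda^3\lambda$, then*
$$\Delta_t^2+\sum_{\substack{i<\tau<t\\ \tau\text{ active}}}\Delta_\tau^2\le65\,\eta\alpha^2\Lambda^3\lambda .$$

### 2.2 The mechanism

Set $J=\lceil\log_2L\rceil$ and
$$\alpha=\frac{16\Lambda^{13/4}\sqrt\lambda}{\epsilon\sqrt n},\qquad \eta_1=\frac{\epsilon^2}{390\Lambda^7\lambda},\qquad \eta_{j+1}=56\Lambda\eta_j^2,\qquad R_j=(3\cdot2^{j-1}-1)\alpha .$$
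The quantity $56\Lambda\eta_j$ starts below $1/2$ and is squared at each level. Hence
$$\sum_j\eta_j\le2\eta_1,\qquad \eta_J^2\le2^{-2^J}\le1/T. \tag{2}$$

> **Algorithm 1.** Maintain learners $1,\dots,J$ with step sizes $\eta_1,\dots,\eta_J$. On receiving $q_t$:
>
> 1. Put $p^0=q_t(D)$, and let $p^j$ be the prediction of learner $j$.
> 2. Run $\mathsf{Test}(p^{j-1},p^j,R_j)$ for $j=1,\dots,J$, stopping at the first alarm.
> 3. If test $j$ raises an alarm, draw $z^{j-1}=\mathsf{Release}(p^{j-1})$ and $z^j=\mathsf{Release}(p^j)$, and return $z^{j-1}$. Learner $j$ is corrected with value $z^j$ and the sign of $z^{j-1}-z^j$. If $j\ge2$, learner $j-1$ is answering with value $z^{j-1}$.
> 4. If there is no alarm, return $z^J=\mathsf{Release}(p^J)$. Learner $J$ is answering with value $z^J$.
> 5. All other learners are idle.

**Theorem 1 (restated).** *There is an online mechanism satisfying Definitions 2 and 3 whose error on adaptive linear queries is at most $6\Lambda\alpha=96\Lambda^{17/4}\sqrt\lambda/(\epsilon\sqrt n)$.*

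*Proof.* If $6\Lambda\alpha>1$, answer every query with 0. Otherwise run Algorithm 1. Its transcript consists of all coins and released values. The transcript and the queries determine the state of every learner.

**Step 1: accuracy.** Consider a typical run, and put $e_j=3(2^j-1)\alpha$. Then $R_j=e_{j-1}+2\alpha$ and $e_j=e_{j-1}+R_j+\alpha$. By (1) and induction, if tests $1,\dots,j$ raise no alarm, then
$$|p^j-q_t(D)|\le e_j .$$
Every answer therefore has error at most $e_J+\alpha/2\le3\cdot2^J\alpha\le6\Lambda\alpha$.

If test $j$ raises an alarm, then $|p^{j-1}-p^j|>e_{j-1}+\alpha$. The two noises cannot reverse the sign of this difference. Since $p^{j-1}$ is within $e_{j-1}$ of $q_t(D)$, the sign $s$ given to learner $j$ satisfies $s(q_t(D)-p^j)\ge\alpha$. Thus conditions 1 and 2 of Lemma 2 hold for every learner.

**Step 2: counting corrections.** For each learner, the kind of round and the number $b_\tau$ are determined before $\xi_\tau$ is drawn. Hence
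$$\exp\left(-\eta\sum\xi_\tau b_\tau-\tfrac12\eta^2\sigma^2\sum b_\tau^2\right)$$
is a nonnegative martingale starting at 1. By Ville's inequality, condition 3 holds for all prefixes except with probability $e^{-\Lambda}$. Call a run *good* if it is typical and condition 3 holds for all learners and prefixes.

Consider a good run. Let $A_j$ and $M_j$ count the answering and corrected rounds of learner $j$. By (2), $A_J\le T\le\Lambda\lambda/(\eta_J\alpha)^2$, so Lemma 2 applies to learner $J$. If it applies to learner $j+1$, then
$$A_j=M_{j+1}\le\frac{56\Lambda^2\lambda}{\eta_{j+1}\alpha^2}=\frac{\Lambda\lambda}{(\eta_j\alpha)^2},$$
so it applies to learner $j$. It follows that every learner has energy at most $56\Lambda^3\lambda$ at all times, and that
$$M_1\le\bar M:=\frac{56\Lambda^2\lambda}{\eta_1\alpha^2}.$$

**Step 3: data privacy.** Compare two neighbouring databases on the same transcript. The queries and all learners' predictions agree. Only test 1 and the release of $p^0$ are not neutral, and each has gap $1/(n\sigma)$. They are charged only in rounds where test 1 raises an alarm. In a good run, the charge so far plus the next squared gap is at most
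$$\frac{2M_1+1}{(n\sigma)^2}\le\frac{3\bar M\Lambda^2}{n^2\alpha^2}=\frac{65520\,\Lambda^{11}\lambda^2}{\epsilon^2n^2\alpha^4}\le\kappa^2 .$$
A run is good with probability at least $1-\beta\delta/2$, so Lemma 1 applies.

**Step 4: query privacy.** Use the doubled transcript. With $P$-probability at least $1-\delta/2$, the run is good and the unused noises of round $i$ are also at most $\alpha/2$ in absolute value. Assume this event. Then $|r_i|,|r_i'|\le2\alpha$ for every learner.

All steps through round $i$ are neutral. After round $i$, both processes read the same queries, kinds of round, values and signs from the transcript. Lemma 3 therefore applies to each learner at every time $t>i$.

Let $\Delta_t^j$ be the difference between the two predictions of learner $j$, and put $\Delta_t^0=0$. Test $j$ has squared gap at most $2((\Delta_t^{j-1})^2+(\Delta_t^j)^2)/\sigma^2$. A release of $p^j$ has squared gap $(\Delta_t^j)^2/\sigma^2$. In each round a learner takes part in at most one alarm and one release, and it does so only if it is active. Before any step of round $t$, the charge so far plus the next squared gap is therefore at most
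$$\frac3{\sigma^2}\sum_{j=1}^J\Bigg((\Delta_t^j)^2+\sum_{\substack{i<\tau<t\\ j\text{ active at }\tau}}(\Delta_\tau^j)^2\Bigg)\le\frac{3}{\sigma^2}\cdot65\alpha^2\Lambda^3\lambda\cdot2\eta_1=390\,\eta_1\Lambda^5\lambda=\kappa^2 .$$
Lemma 1 completes the proof. ∎

## 3 Mechanisms for low-sensitivity queries

Put $m=\lceil n\lambda\rceil$, so that there are at most $e^m$ databases. Assume $\Lambda\le m$, since otherwise the bounds below exceed 1. Both mechanisms in this section sample from $\mathcal X^n$, and we make no claim of efficiency for them.

### 3.1 Queries submitted together

**Theorem 2 (restated).** *A batch of low-sensitivity queries can be answered under Definitions 2 and 3 with error $O\big(\Lambda^{15/4}\sqrt\lambda/(\epsilon^{3/2}\sqrt n)\big)$.*

*Proof.* Set
$$N=4\Lambda+1,\qquad \eta=\frac{\kappa}{2\sqrt N},\qquad h=\frac{8m}\eta,\qquad \alpha=\frac{16N^{9/4}\sqrt m}{n\kappa^{3/2}} .$$
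For a database $Y$, let $\mathrm{err}_t(Y)$ be $|q_t(Y)-q_t(D)|/\alpha-2$ clipped to $[0,1]$. In each phase $k=1,\dots,N$:

1. Mark each $t$ independently, using a coin with log-odds $\sum_{k'<k}\mathrm{err}_t(Y_{k'})-\ln T$. Let $w_{t,k}$ be its marking probability.
2. For each marked $t$, draw $z_{t,k}=\mathsf{Release}(q_t(D))$.
3. Let $\mathrm{loss}_k(Y)$ count the $t$ marked in this phase with $|q_t(Y)-z_{t,k}|>\alpha$. Sample $Y_k\in\mathcal X^n$ with probability proportional to $e^{-\eta\,\mathrm{loss}_k(Y_k)}$.

A query that was ever marked receives its first released value. Any other query receives the median of $q_t(Y_1),\dots,q_t(Y_N)$.

**Step 1: accuracy.** If this median errs by more than $3\alpha$, then $\mathrm{err}_t(Y_k)=1$ for at least $2\Lambda+1$ phases. The log-odds for $t$ in the last phase are then at least $2\Lambda-\ln T\ge\Lambda$, so a typical run marks $t$. Hence all errors in a typical run are at most $3\alpha$.

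**Step 2: counting marks.** A sum $S$ of independent Bernoulli variables satisfies $\mathbb Ee^{-S}\le e^{-\mathbb ES/2}$ and $\mathbb Ee^{S}\le e^{2\mathbb ES}$. Condition on the earlier phases, and apply the first bound to each database. Except with probability $e^{-\Lambda}$, every $Y$ satisfies
$$\#\{t\text{ marked in phase }k:\mathrm{err}_t(Y)>0\}\ge\tfrac12\sum_tw_{t,k}\,\mathrm{err}_t(Y)-2m .$$
When all noises are at most $\alpha/2$, the left side is at most $\mathrm{loss}_k(Y)$, and $\mathrm{loss}_k(D)=0$. The sampling rule then gives $\mathrm{loss}_k(Y_k)\le2m/\eta$, except with probability $e^me^{-2m}\le e^{-\Lambda}$. Therefore
$$\sum_tw_{t,k}\,\mathrm{err}_t(Y_k)\le h .$$
Since $w_{t,k+1}\le w_{t,k}e^{\mathrm{err}_t(Y_k)}\le w_{t,k}(1+2\,\mathrm{err}_t(Y_k))$ and $\sum_tw_{t,1}\le1$, we get $\sum_tw_{t,k}\le3Nh$ in every phase. By the second moment-generating bound, a phase then has at most $6Nh+\Lambda\le7Nh$ marks, except with probability $e^{-\Lambda}$. With probability at least $1-\delta/2$, there are at most $7N^2h$ marks in total.

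**Step 3: privacy.** For neighbouring databases, the draws of $Y_k$ are neutral, and every coin and release has gap at most $N/(n\alpha)$. The charge plus the next squared gap is at most
$$\frac{(14N^2h+1)N^2}{(n\alpha)^2}\le\frac{240N^{9/2}m}{\kappa(n\alpha)^2}\le\kappa^2 .$$
For query privacy, double the coin and release belonging to query $i$ in every phase. All coins and releases are now neutral. The two loss functions differ by at most 1, so each $Y_k$ has gap $2\eta$. The total charge is $4N\eta^2=\kappa^2$. Lemma 1 gives both guarantees. ∎

### 3.2 Queries arriving online

**Theorem 3 (restated).** *There is an online mechanism satisfying Definitions 2 and 3 whose error on every fixed sequence of low-sensitivity queries is $O\big(\Lambda^{11/4}\lambda^{3/4}/(\epsilon^{3/2}n^{1/4})\big)$.*

*Proof.* Set $K=\lceil31\sqrt{m\Lambda}/\kappa\rceil$ and $\alpha=11\Lambda\sqrt{mK}/(n\kappa)$. Give each database $Y$ the weight $\exp(-\mathrm{loss}(Y)/(2K))$, where $\mathrm{loss}(Y)$ counts the past alarm rounds $\tau$ with $|q_\tau(Y)-z_\tau|>\alpha$.

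The mechanism runs in epochs. It begins each epoch by drawing $18\Lambda+1$ databases independently, in proportion to their weights. In round $t$:

1. Let $y_t$ be the median of $q_t$ on these databases, and run $\mathsf{Test}(y_t,q_t(D),3\alpha)$.
2. On an alarm, return $z_t=\mathsf{Release}(q_t(D))$. Otherwise return $y_t$.
3. End the epoch if a coin with log-odds $\kappa(c-K)/2$ shows 1, where $c$ counts the alarms in this epoch.

After $25m$ epochs, all further answers are 0.

**Step 1: accuracy.** Since $K\ge4\Lambda/\kappa$, in a typical run every epoch has at most $2K$ alarms, and every completed epoch has at least $K/2$.

The queries are fixed. By Hoeffding's inequality and a union bound over $2T^2$ events, we may therefore assume that each of $\{Y:q_t(Y)\le y_t\}$ and $\{Y:q_t(Y)\ge y_t\}$ carries at least a third of the weight at the start of the epoch. An alarm implies $|y_t-q_t(D)|>2\alpha$, so it adds one to the loss of every database in one of these two sets.

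Let $x(Y)\in[0,1]$ be the loss added in a completed epoch, divided by $2K$. Its weighted mean is at least $1/12$. Since $e^{-x}\le1-x/2$ on $[0,1]$, the epoch multiplies the total weight by at most $1-1/24$. The total weight starts at most $e^m$, and $D$ keeps weight 1. Hence at most $24m$ epochs are completed, and the mechanism never stops. By (1), its error is at most $4\alpha$.

**Step 2: privacy.** For any strategy, a typical run has at most $50mK$ alarms. For neighbouring databases, only the tests and releases are not neutral. The charge plus the next squared gap is at most $(100mK+1)/(n\sigma)^2\le\kappa^2$.

For query privacy, double the test and release of round $i$. All other tests and releases are neutral, because the sampled databases are part of the transcript. The ending coins have gap at most $\kappa/2$ in the epoch containing $i$, and gap 0 in every other epoch. At most one coin in that epoch shows 1, so these coins contribute at most $\kappa^2/4$. There are at most $475m\Lambda$ sampled databases, each with gap $1/K$, and they contribute at most $\kappa^2/2$. Lemma 1 gives both guarantees. ∎

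## 4 Open problems and discussion

For linear queries, hiding each query from all other analysts does not change the exponent of the error, even under adaptivity. The same holds for a batch of arbitrary low-sensitivity queries. We have not settled the case of low-sensitivity queries arriving online, where the optimal error lies between $n^{-1/2}$ and $n^{-1/4}$ up to logarithmic factors.

Our dependence on the other parameters may also be improvable. Without query privacy, the error for linear queries scales as $(\log|\mathcal X|)^{1/4}/\sqrt\epsilon$, whereas Theorem 1 scales as the square of this quantity. Finally, our results protect individual queries. We have not addressed the stronger requirement in [HRU13] of hiding an analyst's entire workload.

## 5 Proof of the privacy accounting lemma

*Proof of Lemma 1.* Put $\rho=\ln(4/\delta)/\epsilon\ge1$, so that $\rho\kappa\le1/20$. Consider a step with gap $d\le\kappa$. Let $Z$ be the log-likelihood ratio of its outcome under $P$ against $P'$, and let $C$ be its charge. We claim that, conditionally on the past,
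$$\mathbb E_P\exp(\rho Z-30\rho^2C)\le1. \tag{3}$$

This is immediate for a neutral step. For a Gaussian step, $\mathbb Ee^{\rho Z}\le e^{\rho(\rho+1)d^2/2}\le e^{\rho^2d^2}$.

For the other two types we use $e^y\le1+y+y^2$ for $|y|\le1$. Together with $\mathbb Ee^{-Z}=1$, this gives $\mathbb EZ\le\mathbb EZ^2$. A discrete step therefore has $\mathbb Ee^{\rho Z}\le1+2\rho^2d^2$.

Now take a coin with log-odds $u$ under $P$ and $u'$ under $P'$, and let $p$ be its probability of showing 1 under $P$. If it shows 1, then $|Z|\le d$. If it shows 0, then
$$|Z|=\big|\ln\big(1+p(e^{u'-u}-1)\big)\big|\le2pd .$$
Thus $\mathbb EZ\le\mathbb EZ^2\le5pd^2$. Put $b=30\rho^2d^2\le1/4$. The exponent in (3) has absolute value at most 1, so the expectation is at most
$$1+5\rho pd^2-bp+10\rho^2pd^2+2b^2p\le1+p\,(15\rho^2d^2-b/2)=1 .$$
This proves (3).

Stop just before the first step at which the cheapness condition fails. By (3), the stopped process $\exp(\rho\sum Z-30\rho^2\sum C)$ is a supermartingale. On cheap transcripts $30\rho^2\sum C\le1/4$, so Markov's inequality gives
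$$P\Big(\text{cheap and }\sum Z>\epsilon\Big)\le e^{1/4-\rho\epsilon}\le\delta/2 .$$
The likelihood ratio of the whole transcript is therefore at most $e^\epsilon$ outside an event of $P$-probability at most $\delta$. ∎

## 6 Proofs of the lemmas on the learner

We first prove two regret bounds. Each contains an additional term measuring movement over all dyadic scales.

### 6.1 Two regret bounds

Write $V_B=\mathrm{KL}(\pi_B^+\|\pi_B^-)$.

**Lemma 4.** *For every distribution $\nu$ on $\mathcal X$,*
$$\sum_t\big(\nu(g_t)-\pi_t(g_t)\big)+\frac1\Lambda\sum_BV_B\le e\ln|\mathcal X|+\frac12\sum_t\|g_t\|_\infty^2 .$$

*Proof.* Put $\gamma=1/\Lambda$ and $\Phi(\theta)=\nu(\theta)-\ln\sum_xe^{\theta(x)}$. This function is concave and nonpositive, and $\Phi(0)=-\ln|\mathcal X|$. For a block $B$ starting at round $t$, let
$$\psi_B(y)=\Phi(\theta_t+yf_B)-\Phi(\theta_t),\qquad G_B=\psi_B(1).$$
Since $\psi_B'(1)=\nu(f_B)-\pi_B^+(f_B)$, we have
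$$G_B-\psi_B'(1)=\pi_B^+(f_B)-\ln\pi_B^-(e^{f_B})=V_B .$$
Concavity gives
$$\psi_B(1+\gamma)\le G_B+\gamma\psi_B'(1)=(1+\gamma)G_B-\gamma V_B. \tag{4}$$

Suppose $B$ has halves $B_1,B_2$. Then $(1+\gamma)f_B=f_{B_1}+f_{B_2}$, and the parameter at the start of $B_2$ is $\theta_t+f_{B_1}$. Hence $\psi_B(1+\gamma)=G_{B_1}+G_{B_2}$.

If $B=\{t\}$, then $(1+\gamma)f_B=g_t$, and Hoeffding's lemma gives
$$\psi_B(1+\gamma)=\nu(g_t)-\ln\pi_t(e^{g_t})\ge\nu(g_t)-\pi_t(g_t)-\tfrac12\|g_t\|_\infty^2 .$$
Multiply (4) by $(1+\gamma)^{\ell(B)}$ and sum over all blocks. Every $G_B$ other than $G_{[T]}$ cancels. Since $V_B\ge0$, we obtain
$$\sum_t\Big(\nu(g_t)-\pi_t(g_t)-\tfrac12\|g_t\|_\infty^2\Big)+\gamma\sum_BV_B\le(1+\gamma)^{L+1}G_{[T]}\le e\ln|\mathcal X| .\qquad∎$$

**Lemma 5.** *Let $v_1,\dots,v_T$ lie in any inner product space. Put $W_t=\sum_{B\in\mathcal P(t)}c_Bv_B$ and $\mathcal E=\sum_B\|v_B\|^2$. Given a vector $U^0$ and a vector $U^B$ for each left block, let $U_t=U^0+\sum_{B\in\mathcal P(t)}U^B$. Then*
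$$\sum_t\langle v_t,U_t-W_t\rangle+\frac{\mathcal E}{4L}\le L\Big(\|U^0\|^2+\sum_{B\text{ left}}\|U^B\|^2\Big)+\sum_t\|v_t\|^2 .$$

*Proof.* Let $E_\ell$ be the sum of $\|v_B\|^2$ over the blocks of level $\ell$. Using $2\langle v_B,v_{\bar B}\rangle=\|v_{B\cup\bar B}\|^2-\|v_B\|^2-\|v_{\bar B}\|^2$, we get
$$\sum_t\langle v_t,W_t\rangle=\sum_{B\text{ left}}c_B\langle v_B,v_{\bar B}\rangle=\frac12\sum_{\ell=0}^{L-1}\Big(1-\frac\ell L\Big)(E_{\ell+1}-E_\ell)=\frac1{2L}\sum_{\ell=1}^LE_\ell-\frac{E_0}2 .$$
The right side is at least $\mathcal E/(2L)-E_0$. On the other hand, $\langle v,U\rangle\le\|v\|^2/(4L)+L\|U\|^2$ gives
$$\sum_t\langle v_t,U_t\rangle=\langle v_{[T]},U^0\rangle+\sum_{B\text{ left}}\langle v_{\bar B},U^B\rangle\le\frac{\mathcal E}{4L}+L\Big(\|U^0\|^2+\sum_{B\text{ left}}\|U^B\|^2\Big).$$
Subtracting proves the lemma. ∎

### 6.2 Bounding the corrections

*Proof of Lemma 2.* Make all rounds after $t$ idle. This changes none of the quantities in the statement.

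Define a vector $w^*$ by $w^*[B]=(\pi_B^+-\pi_B^-)/\mu_B$. For a left block $B$, the distribution $\pi_B^+$ equals $\pi_\tau$ at the first round $\tau$ after $B$. The sum over $\mathcal P(\tau)$ therefore telescopes, and
$$\langle w^*,\phi_\tau\rangle=\pi_\tau(q_\tau)-\pi_1(q_\tau).$$
Since $(\sqrt{\pi_B^+}+\sqrt{\pi_B^-})^2\le4\mu_B$, and squared Hellinger distance is at most KL divergence,
$$\|w^*\|^2\le4\sum_B\sum_x\Big(\sqrt{\pi_B^+(x)}-\sqrt{\pi_B^-(x)}\Big)^2\le4\sum_BV_B .$$

Put $H=A+M$. Apply Lemma 5 with $U^0=w^*$ and all $U^B=0$. As $|r_\tau|\le3\alpha/2$,
$$\eta\sum_\tau r_\tau\big(\pi_\tau(q_\tau)-p_\tau\big)+\frac{\mathcal E_t}{4L}\le4L\sum_BV_B+\frac94L\eta^2\alpha^2H. \tag{5}$$
Apply Lemma 4 with $\nu$ the empirical distribution of $D$, and multiply by $4\Lambda^2$:
$$\eta\alpha\sum_\tau s_\tau\big(q_\tau(D)-\pi_\tau(q_\tau)\big)+4\Lambda\sum_BV_B\le4e\Lambda^2\ln|\mathcal X|+\eta^2\alpha^2H. \tag{6}$$

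Add (5) and (6). The terms in $V_B$ can be dropped because $\Lambda\ge L$. An answering round contributes $\eta\xi_\tau b_\tau$ to the left side. By conditions 1 and 2, a corrected round contributes
$$\eta\xi_\tau b_\tau+\eta(\xi_\tau+\alpha s_\tau)\big(q_\tau(D)-p_\tau\big)\ge\eta\xi_\tau b_\tau+\eta\alpha^2/2 .$$
Condition 2 gives $|b_\tau|\le2$, so condition 3 gives $-\eta\sum\xi_\tau b_\tau\le\Lambda+\eta^2\alpha^2H$. Altogether,
$$\frac{\eta\alpha^2M}2+\frac{\mathcal E_t}{4L}\le11\Lambda^2\lambda+3\Lambda\eta^2\alpha^2(A+M).$$
Using $\eta\le1/(12\Lambda)$ and condition 4, we conclude that
$$\frac{\eta\alpha^2M}4+\frac{\mathcal E_t}{4L}\le14\Lambda^2\lambda .$$
Both claims follow. ∎

### 6.3 Bounding the effect of one query

*Proof of Lemma 3.* Make both runs idle from round $t$ onwards. This does not change their predictions through round $t$.

**Comparing the inner products.** The functions $g_\tau$ and $g_\tau'$ agree for $\tau\ne i$, and $\|g_i-g_i'\|_\infty\le\eta\alpha/(2\Lambda^2)$. The exponent defining $\pi_B^-$ or $\pi_B^+$ contains $g_i$ with a fixed coefficient in $[0,1]$. Hence $|\ln(\mu_B/\mu_B')|\le\eta\alpha/\Lambda^2$ pointwise.

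Define $\chi[B]=\mu_B/\mu_B'-1$, and write $\chi w$ for the pointwise product. Then
$$|\chi|\le\frac{2\eta\alpha}{\Lambda^2},\qquad \|w\|'^2\le2\|w\|^2,\qquad \langle w,\phi\rangle=\langle w+\chi w,\phi\rangle'. \tag{7}$$

**Comparing the states.** Let $I$ consist of $t$ and the active rounds strictly between $i$ and $t$. Put $u_\tau=\eta\Delta_\tau\phi_\tau$ for $\tau\in I$, and $u_\tau=0$ otherwise. Let
$$\widetilde W_\tau=\sum_{B\in\mathcal P(\tau)}c_Bu_B .$$
For $\tau\in I\setminus\{t\}$, both runs receive the same value and sign. Hence $r_\tau'-r_\tau=\Delta_\tau$ and $v_\tau'-v_\tau=u_\tau$. It follows that, for every $\tau\in I$,
$$W_\tau'-W_\tau=\widetilde W_\tau+\sum_{B\in\mathcal P(\tau)}c_B\mathbf 1\{i\in B\}(v_i'-v_i).$$
By (7), $\Delta_\tau=\langle W_\tau+\chi W_\tau-W_\tau',\phi_\tau\rangle'$. We can therefore write
$$\Delta_\tau=\langle U_\tau-\widetilde W_\tau,\phi_\tau\rangle',$$
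where $U_\tau$ has the form in Lemma 5, with
$$U^0=0,\qquad U^B=c_B\big(\chi v_B-\mathbf 1\{i\in B\}(v_i'-v_i)\big).$$

**Applying the regret bound.** Apply Lemma 5 to the sequence $(u_\tau)$ in the primed inner product:
$$\eta\sum_{\tau\in I}\Delta_\tau^2=\sum_\tau\langle u_\tau,U_\tau-\widetilde W_\tau\rangle'\le L\sum_{B\text{ left}}\|U^B\|'^2+\eta^2L\sum_{\tau\in I}\Delta_\tau^2 .$$
Round $i$ lies in at most $L$ left blocks, and $\|v_i'-v_i\|'\le4\eta\alpha\sqrt L$. Together with (7), this gives
$$\sum_{B\text{ left}}\|U^B\|'^2\le\frac{16\eta^2\alpha^2}{\Lambda^4}\mathcal E_{t-1}+32\eta^2\alpha^2L^2 .$$
Finally, $\eta L\le1/2$ and $\mathcal E_{t-1}\le56\Lambda^3\lambda$, so
$$\sum_{\tau\in I}\Delta_\tau^2\le\frac{2L}\eta\sum_{B\text{ left}}\|U^B\|'^2\le\eta\alpha^2\big(1792\lambda+64\Lambda^3\big)\le65\,\eta\alpha^2\Lambda^3\lambda .\qquad∎$$
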